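# How much symmetry does Fisher separation need? Stochastic separation theorems for invariant log-concave distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

An i.i.d. sample from an isotropic log-concave distribution in $\mathbb R^n$ is Fisher separable with high probability up to size $\exp(c\sqrt n)$. Spherical invariance raises this to $\exp(cn)$. We study how far the invariance assumption can be weakened. Let the distribution be invariant under a closed group $G$ of orthogonal transformations, and let $d$ be the smallest dimension of the orbit of a unit vector. We prove an explicit separation theorem for $\exp(c\sqrt{n(d+1)})$ points. For every connected $G$, we construct a distribution showing that this exponent is optimal up to a factor $O(\sqrt{\log\log n})$. It is optimal up to a constant factor if $d$ is bounded or is at least a fixed positive power of $n$. Thus connected groups guarantee exponential separability exactly when $d$ is proportional to $n$. For the full rotation group, we prove that the multivariate exponential distribution is the worst case for every dimension $n\ge2$ and every sample size. At threshold $1$, this replaces the known exponent $0.07n$ by the optimal $0.1308\ldots n$.

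**Keywords:** Fisher discriminant, stochastic separation, log-concave distribution, symmetry, thin shell

## 1. Introduction: between $\exp(\sqrt n)$ and $\exp(n)$

In high dimension, each point of a large random sample can often be cut off from the others by a hyperplane orthogonal to that point. This is the basis for non-iterative correction of errors in AI systems (Gorban & Tyukin, 2017; Gorban et al., 2018). Its range of use depends on how large the sample may be.

For whitened log-concave data, Grechuk, Gorban and Tyukin (2021) describe two regimes:

- Without further assumptions, the logarithm of the admissible sample size is of order $\sqrt n$. The product Laplace distribution shows that the power $1/2$ cannot be raised.
- With spherical invariance, this logarithm is of order $n$.

The Laplace example is invariant under all permutations and sign changes of coordinates, so a large number of symmetries is not enough. On the other hand, spherical invariance is very restrictive. A model for matrix data, for instance, may be invariant only under rotations of rows and columns. This suggests three questions.

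1. Which feature of a symmetry group controls Fisher separability?
2. Which groups are large enough for exponential separability?
3. What is the best possible theorem under full spherical invariance?

We answer the first two for connected groups, and the third in full. The controlling feature is the dimension of the smallest orbit. Grechuk et al. (2021) also ask whether laws of the form $\log M\asymp n^p$ can occur for the sample size $M$. We find that every $p\in[1/2,1]$ is the worst-case law for some type of symmetry.

Sec. 2 states the main theorem, and Sec. 3 reviews earlier results and the tools we use. Sec. 4 proves the separation theorem, and Sec. 5 constructs the distributions that limit it. Sec. 6 treats spherical invariance. Secs. 7 and 8 summarize the results and discuss what remains open.

## 2. Fisher separability under symmetry

We write $(x,y)$ for the standard inner product and $\|x\|$ for the Euclidean norm. The letter $C$ denotes absolute constants, and $C_\kappa$ denotes constants depending only on $\kappa$. Their values may change from line to line.

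**Definition 1.** Let $\alpha\in(0,1]$. An ordered pair $x,y$ is *$\alpha$-inseparable* if $(x,y)\ge\alpha(x,x)$. Points $x_1,\dots,x_M$ are *$\alpha$-Fisher separable* if no pair $x_i,x_j$ with $i\ne j$ is $\alpha$-inseparable.

A distribution is *isotropic* if it has zero mean and identity covariance. For a closed subgroup $G\subset O(n)$, let $\mathcal L(G)$ be the class of $G$-invariant isotropic log-concave distributions in $\mathbb R^n$. Put
$$d(G)=\min_{\|\theta\|=1}\dim G\theta .$$

**Definition 2.** The *capacity* $M(G,\alpha)$ is the largest $M$ such that, for every distribution in $\mathcal L(G)$, a sample of $M$ i.i.d. points is $\alpha$-Fisher separable with probability at least $1/2$.

**Theorem 1.** *Let $G\subset O(n)$ be closed and connected, $d=d(G)$, and $\alpha\in(0,1]$. Then*
$$\left\lfloor\tfrac12\exp\Big(\tfrac{\alpha^2}{120}\sqrt{n(d+1)}\Big)\right\rfloor\le M(G,\alpha)\le\exp\Big(C\sqrt{n(d+1)\log(2+\min\{d,\log n\})}\Big).$$
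*If $n\le d^{\kappa}$ for some $\kappa\ge1$, then also $M(G,\alpha)\le\exp(C_\kappa\sqrt{nd})$.*

Theorem 1 follows from Theorems 2 and 4 below.

**Corollary 1.** *Fix $\alpha\in(0,1]$, and let $G_n\subset O(n)$ be closed and connected. Then $\liminf n^{-1}\log M(G_n,\alpha)>0$ if and only if $\liminf d(G_n)/n>0$.*

**Proof.** The lower bound gives sufficiency. Suppose that $d=o(n)$ along a subsequence. Use the first upper bound when $d<\sqrt n$, and the second with $\kappa=2$ otherwise. Both give $\log M=o(n)$. $\square$

**Example 1.** Table 1 lists some consequences for fixed $\alpha$ and $n\to\infty$.

*Table 1. Worst-case capacity of invariant isotropic log-concave data.*

| Data and symmetry | $d$ | Order of $\log M(G,\alpha)$ |
|---|---|---|
| Any connected group of bounded dimension | $O(1)$ | $n^{1/2}$ |
| $r\times\dots\times r$ tensors of fixed order $k$, group $SO(r)^k$ | $\asymp r$ | $n^{(k+1)/(2k)}$ |
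| Square matrices, left and right rotations | $\asymp\sqrt n$ | $n^{3/4}$ |
| $q\times r$ matrices, right rotations, $r\asymp n^{2p-1}$, $\frac12<p\le1$ | $r-1$ | $n^{p}$ |

**Detail.** In the last three cases, rotations in one index move a non-zero row over a sphere of dimension $r-1$. Hence $d\ge r-1$. Elements of rank one give the upper bounds on $d$. $\square$

## 3. Analysis of known results

Gorban et al. (2018) proved $1$-Fisher separability of $a\exp(b\sqrt n)$ isotropic log-concave points. They obtained faster rates by assuming lighter tails. Here the lighter tails are derived from symmetry.

For spherically invariant log-concave data and $\alpha=1$, Grechuk et al. (2021, Theorem 17 and Corollary 8) proved the exponent $n/72$. They improved it numerically to $0.07n$ for $n\le4000$. They also computed the exponent $0.1308\ldots n$ for one particular distribution, the multivariate exponential one, using the expected number of inseparable pairs.

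The same general bounds are quoted by Grechuk et al. (2026). That work obtains exponential separability of general log-concave data with hyperplanes other than Fisher's. Our upper bounds concern Fisher's discriminant only.

Symmetries of log-concave measures have been used for variance and spectral gap estimates by Barthe and Cordero-Erausquin (2013). We do not know of an earlier tail or separation estimate in terms of orbit dimension.

We use the following results. In each, $z$ is an isotropic log-concave vector in $\mathbb R^k$.

- **(A) Thin shell** (Chen & Klartag, 2026, Theorem 1.1): $\operatorname{Var}(\|z\|^2)\le8k$. The bound with an unspecified constant is due to Klartag and Lehec (2025).
- **(B) Lower tail** (Brazitikos & Milman, 2026, Theorem 1.1): for $0<r<1$,
$$\mathbb P[\|z\|\le r\sqrt k]\le\exp\big(-\tfrac k8(1-r^2+r^2\log r^2)\big).$$
- **(C) Slicing** (Klartag & Lehec, 2024): the density of $z$ at the origin is at most $C^k$.
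- **(D) Third moment** (Bubeck & Eldan, 2019): if $k=1$, then $|\mathbb Ez^3|\le2$.

Marginals and exponential tilts of log-concave distributions are log-concave. We use this without further comment.

## 4. Separation theorems for invariant log-concave distributions

### 4.1. Explicit bounds

In this section $G\subset O(n)$ is any closed group, and $d$ is any integer with $0\le d\le d(G)$. Put
$$\nu=\max\{1,d/8\},\qquad H_\nu(t)=t\sqrt\nu-\nu\log(1+t/\sqrt\nu).$$

**Theorem 2.** *Let $\delta>0$, $\alpha\in(0,1]$, $r\in(0,1)$, and*
$$f=\exp\big(-H_\nu(\alpha r\sqrt n)\big)+\exp\big(-\tfrac n8(1-r^2+r^2\log r^2)\big).$$
*Take $M\le\sqrt{\delta/f}$ i.i.d. points from a distribution in $\mathcal L(G)$. Then the mean number of $\alpha$-inseparable pairs is below $\delta$, so the sample is $\alpha$-Fisher separable with probability above $1-\delta$. The same conclusion holds whenever*
$$M\le\sqrt{\delta/2}\,\exp\Big(\tfrac{\alpha^2}{120}\sqrt{n(d+1)}\Big).\tag{1}$$

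If $d=o(n)$ and $\alpha,\delta$ are fixed, taking $r$ close to $1$ allows $\log M=(\alpha/2-o(1))\sqrt{n\nu}$.

**Example 2.** Consider $100\times100$ matrices, with invariance under right rotations. Here $n=10^4$ and $d=99$. For $\alpha=1$ and $r=0.7$ we get $f<e^{-200}$. So $10^{42}$ points are separable with probability above $0.99$. Ignoring the symmetry and taking $r=0.8$ gives about $10^{15}$ points.

The main step is to compare every marginal with a standardized Gamma variable of shape $\nu$.

**Theorem 3.** *Let $x$ have a distribution in $\mathcal L(G)$, and let $\|\theta\|=1$. Then*
$$\log\mathbb Ee^{s(x,\theta)}\le-\nu\log(1-s/\sqrt\nu)-s\sqrt\nu,\qquad0\le s<\sqrt\nu.\tag{2}$$
*Consequently, for $t\ge0$,*
$$\mathbb P[(x,\theta)\ge t]\le e^{-H_\nu(t)}\le\exp\Big(-\frac{t^2}{2(1+t/\sqrt\nu)}\Big).\tag{3}$$

Thus all marginals satisfy Gaussian tail bounds up to distances of order $\sqrt d$.

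**Example 3.** The tail rate $\sqrt\nu$ in Theorem 3 cannot be increased by more than a factor $2+o(1)$ as $d\to\infty$.

**Detail.** Let $Z$ have density proportional to $e^{-\operatorname{tr}Z}$ on the real positive definite $m\times m$ matrices. This is a Wishart distribution. For symmetric $\Xi$,
$$\mathbb Ee^{\operatorname{tr}\Xi Z}=\det(I-\Xi)^{-(m+1)/2}$$
if $I-\Xi$ is positive definite, and the expectation is infinite otherwise.

Hence the traceless part of $\sqrt{2/(m+1)}\,Z$ is isotropic and log-concave in the space of traceless symmetric matrices. It is invariant under conjugation by $SO(m)$, for which $d=m-1$. In the direction of $e_1e_1^{\top}-I/m$, its Laplace transform is infinite once $s^2\ge(d+1)(d+2)/(2d)$. $\square$

### 4.2. Proofs

Let $\Lambda(\xi)=\log\mathbb Ee^{(\xi,x)}$. The set $D=\{\Lambda<\infty\}$ is convex. It is open because every log-concave distribution has exponential moments near the origin. By Fatou's lemma, $\Lambda$ is therefore continuous as a map into $[0,\infty]$.

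On $D$, the Hessian $\Sigma(\xi)$ of $\Lambda$ is the covariance matrix of the tilted distribution, which has density $e^{(\xi,x)-\Lambda(\xi)}$ with respect to the original one.

The idea of the proof is as follows. Symmetry forces a tilt in a heavy-tailed direction to inflate $d$ variances at once. The thin-shell bound limits how fast this can happen.

**Proposition 1.** *Suppose that $\xi\in D\setminus\{0\}$ and $\nabla\Lambda(\xi)=\lambda\xi$. Then $\lambda$ is an eigenvalue of $\Sigma(\xi)$ with multiplicity at least $d$.*

**Proof.** Invariance gives $\nabla\Lambda(g\xi)=g\nabla\Lambda(\xi)=\lambda g\xi$ for all $g\in G$. Differentiating along the orbit gives $\Sigma(\xi)u=\lambda u$ for every $u$ tangent to $G\xi$ at $\xi$. $\square$

The next estimate applies to a marginal the method of Eldan and Klartag (2011), who controlled the covariance determinant of tilts by a thin-shell bound.

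**Proposition 2.** *Let $d\ge1$, $s>0$, $\|\theta\|=1$ and $h(t)=\Lambda(t\theta)$. If $s\theta\in D$ and $\nabla\Lambda(s\theta)=\lambda s\theta$, then*
$$\log\lambda\le\sqrt{8/d}\int_0^s\sqrt{h''(t)}\,dt.\tag{4}$$

**Proof.** By Proposition 1, there is a $d$-dimensional subspace $E$ on which $\Sigma(s\theta)$ acts as $\lambda I$. Under the tilt $t\theta$, let $\Sigma_t$ and $\mu_t$ be the covariance and mean of the projection $P_Ex$. Then $z=\Sigma_t^{-1/2}(P_Ex-\mu_t)$ is isotropic and log-concave under this tilt. Differentiation, the Cauchy–Schwarz inequality and (A) give
$$\frac{d}{dt}\log\det\Sigma_t=\operatorname{Cov}_t\big(\|z\|^2,(x,\theta)\big)\le\sqrt{8d\,h''(t)}.$$
Integrate, using $\Sigma_0=I$ and $\Sigma_s=\lambda I$. $\square$

**Proof of Theorem 3.** For $0\le s<1/\beta$ put
$$\psi_\beta(s)=-\beta^{-2}\log(1-\beta s)-s/\beta.$$
Then $\psi_\beta'(s)=s/(1-\beta s)$ and $\psi_\beta''(s)=(1-\beta s)^{-2}$.

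First let $\nu=1$. Applying (D) to the tilted marginals gives $h'''\le2(h'')^{3/2}$ for $h(t)=\Lambda(t\theta)$. Since $h''(0)=1$ and $h(0)=h'(0)=0$, we get $h''(t)\le(1-t)^{-2}$ and $h\le\psi_1$ wherever $h$ is finite on $[0,1)$. By continuity, $h$ is finite on the whole interval.

Now let $\nu=d/8$. Fix $\varepsilon>0$, and put $\beta_0=\sqrt{8/d}$ and $\beta=\beta_0\sqrt{1+\varepsilon}$. We claim that
$$\max_{\|\xi\|=s}\Lambda(\xi)<(1+\varepsilon)\psi_\beta(s),\qquad0<s<1/\beta.\tag{5}$$
This holds for small $s$, because the left side is $s^2/2+O(s^3)$.

Suppose that (5) fails. Let $s$ be the first point of equality, let $s\theta$ be a maximizer, and let $h(t)=\Lambda(t\theta)$. The Lagrange condition gives $\nabla\Lambda(s\theta)=\lambda s\theta$ for some $\lambda$. Also $h\le(1+\varepsilon)\psi_\beta$ on $[0,s]$, with equality at $s$. Hence $\lambda s=h'(s)\ge(1+\varepsilon)\psi_\beta'(s)$, that is,
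$$\lambda=\frac{(1+\varepsilon)\zeta}{1-\beta s}\quad\text{for some }\zeta\ge1.$$

Put $w=-\log(1-\beta s)$ and $\eta=(1-\beta s)/(\beta\zeta)$. Integration by parts gives
$$\int_0^s(s-t+\eta)h''(t)\,dt=h(s)+\eta h'(s)=(1+\varepsilon)\Big(\psi_\beta(s)+\frac s\beta\Big)=\frac w{\beta_0^2}.$$
Moreover,
$$\int_0^s\frac{dt}{s-t+\eta}=\log\Big(1+\frac{\beta s\zeta}{1-\beta s}\Big)\le w+\log\zeta.$$
By the Cauchy–Schwarz inequality,
$$\beta_0\int_0^s\sqrt{h''(t)}\,dt\le\sqrt{w(w+\log\zeta)}\le w+\log\zeta<\log\lambda.$$
This contradicts (4), so (5) holds. Letting $\varepsilon\to0$ proves (2).

Chernoff's bound with $s=t/(1+t/\sqrt\nu)$ gives the first inequality in (3). The second follows from $u-\log(1+u)\ge u^2/(2+2u)$ for $u\ge0$. $\square$

**Proof of Theorem 2.** Let $x,y$ be independent sample points. If they are $\alpha$-inseparable, then either $\|x\|\le r\sqrt n$ or $(y,x/\|x\|)\ge\alpha r\sqrt n$. By (B) and (3), this has probability at most $f$. The mean number of inseparable pairs is therefore at most $M(M-1)f<\delta$. This last step is the two-point principle of Grechuk et al. (2021, Theorem 7).

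For (1), take $r=1/2$. Since $\nu\le n$, inequality (3) gives $H_\nu(\alpha\sqrt n/2)\ge\alpha^2\sqrt{n\nu}/12$. The second term of $f$ is at most $e^{-n/20}$. As $\nu\ge(d+1)/9$, we obtain
$$f\le2\exp\big(-\alpha^2\sqrt{n(d+1)}/60\big).\qquad\square$$

## 5. Invariant distributions that are hard to separate

**Theorem 4.** *Let $G\subset O(n)$ be a closed group with $J$ connected components. Put $d=d(G)$ and*
$$L=(d+1)\log(2+\min\{d,\log n\})+\log J.$$
*There is a distribution in $\mathcal L(G)$ such that, for all $M$ and all $\alpha\in(0,1]$, a sample of $M$ i.i.d. points is $\alpha$-Fisher separable with probability at most*
$$\exp\big(-\lfloor M/2\rfloor\,e^{-C\sqrt{nL}}\big).\tag{6}$$
*If $n\le d^\kappa$, the same holds with $L=C_\kappa d+\log J$.*

The Laplace example is built from the $\ell_1$ ball, which is the convex hull of an orbit of the signed permutation group. We replace it by the convex hull of a suitably small orbit of $G$.

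### 5.1. From a small orbit to a distribution

**Proposition 3.** *Let $V\subset\mathbb R^n$ be an irreducible $G$-invariant subspace of dimension $m$, let $\theta\in V$ be a unit vector, and let $L\ge1$. Suppose that, for every $\varepsilon\in(0,1]$, the orbit $G\theta$ is covered by at most $m(e/\varepsilon)^L$ balls in $V$ of radius $\varepsilon$. Then some distribution in $\mathcal L(G)$ satisfies the bound (6).*

**Proof.** Let $K=\operatorname{conv}(G\theta\cup-G\theta)$. By irreducibility, $K$ is the unit ball of a norm $\|\cdot\|_K$ on $V$.

*Step 1: the volume of $K$.* We combine chaining with the inequality of Šidák (1967), in the manner of Gluskin (1989). The inequality says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

For $j\ge0$, let $T_j$ be the set of centres of a cover of radius $2^{-j}$, with every ball meeting the orbit and $|T_j|\le me^{L(j+1)}$. Put $T_{-1}=\{0\}$. For each $u\in T_j$, choose $u'\in T_{j-1}$ with $\|u-u'\|\le3\cdot2^{-j}$.

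For a standard Gaussian vector $\gamma$ in $V$, the condition
$$|(\gamma,u-u')|\le3\cdot2^{-j}\sqrt{6L(j+1)}$$
fails with probability at most $e^{-3L(j+1)}$. By Šidák's inequality, all these conditions hold together with probability at least
$$\exp\Big(-2m\sum_{j\ge0}e^{-2L(j+1)}\Big)\ge e^{-m}.$$
On this event, summing along chains and passing to the limit gives $|(\gamma,u)|\le C\sqrt L$ for all $u\in G\theta$. In terms of the polar body, $\gamma\in C\sqrt L\,K^\circ$.

The Gaussian density is at most $1$, so $\operatorname{vol}K^\circ\ge(C\sqrt L)^{-m}$. The Blaschke–Santaló inequality gives $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le(2\pi e/m)^m$. Therefore
$$(m!\operatorname{vol}K)^{1/m}\le C\sqrt L.\tag{7}$$

*Step 2: the distribution.* The probability density $e^{-\|u\|_K}/(m!\operatorname{vol}K)$ on $V$ is even and $G$-invariant. By irreducibility, its covariance is $\sigma^2I$ for some $\sigma>0$. Hence
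$$\frac{\sigma^m}{m!\operatorname{vol}K}\,e^{-\sigma\|u\|_K}$$
is an isotropic log-concave density. By (C) and (7), $\sigma\le C\sqrt L$.

Let $\rho$ be the product of this density and the standard Gaussian density on $V^\perp$. Then $\rho$ is even and belongs to $\mathcal L(G)$. Since $\|\theta\|_K\le1$,
$$\rho(x+t\theta)\ge e^{-\sigma|t|}\rho(x)\qquad\text{for all }x,t.\tag{8}$$

*Step 3: inseparable pairs.* Put $a=\sqrt{2n}$, $x=x'+a\theta$ and $y=y'+2\alpha a\theta$. Then
$$(x,y)-\alpha(x,x)=(x'+a\theta,\,y')+\alpha\big(2n-\|x'\|^2\big).$$
Let $x',y'$ be independent with density $\rho$. By Markov's inequality, the last term is non-negative with probability at least $1/2$. Given $x'$, the first term is non-negative with probability at least $1/2$, because $\rho$ is even.

By (8) and a change of variables, two independent points with density $\rho$ are therefore $\alpha$-inseparable with probability at least
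$$\tfrac14e^{-3\sigma a}\ge e^{-C\sqrt{nL}}.$$
The sample contains $\lfloor M/2\rfloor$ independent pairs, which gives (6). $\square$

### 5.2. Finding a small orbit

A low-dimensional orbit can be very long, so dimension alone does not bound covering numbers. We use a highest weight orbit, for which the measure of a ball can be computed. Tensor powers were used in a related way by Barvinok (2002). For the standard representation theory below, see Fulton and Harris (1991).

**Proposition 4.** *Let $G,J,d$ be as in Theorem 4. There are an irreducible invariant subspace $V$ of dimension $m$, a unit vector $\theta\in V$, and a number $B\ge0$ with the following properties.*

*(i) For every $\varepsilon\in(0,1]$, the orbit $G\theta$ is covered by at most*
$$m\,\frac{25J}{\varepsilon}\Big(1+\frac{25B}{\varepsilon^2}\Big)^{d+1}$$
*balls in $V$ of radius $\varepsilon$.*

*(ii) $B\le\min\{d,\log n\}$.*

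*(iii) If $n\le d^\kappa$, then $B\le C_\kappa$.*

**Proof.** Take a unit vector with a $d$-dimensional orbit. Choose an irreducible subspace $V$ on which its projection $v_0$ is non-zero. Then $\dim Gv_0\le d$.

Let $G_0$ be the identity component of $G$. Its complexification acts on the projective space of $V\otimes\mathbb C$, and the orbit of the line $[v_0]$ has complex dimension at most $d$. By Borel's fixed point theorem, the closure of this orbit contains the line of a unit highest weight vector $v$. Let $\omega$ be its weight and $W$ the irreducible $G_0$-module it generates. Then $\dim_{\mathbb C}W\le m$.

Consider the ratios $\langle\omega,\tau\rangle/\operatorname{ht}(\tau)$, where $\tau$ runs over the positive coroots and $\operatorname{ht}$ denotes height. Let $a_1,\dots,a_k$ be the non-zero ones. Their number $k$ is the complex dimension of the orbit of $[v]$, so $k\le d$. Define
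$$b_i=\frac{a_i}{1+a_i},\qquad S=\sum_{i=1}^k\sqrt{b_i},\qquad B=\frac{S^2}{d+1}.$$

*Proof of (i).* Let $g$ be Haar distributed in $G_0$, and put $Y=|(gv,v)|^2$. The vector $v^{\otimes j}$ generates the irreducible module of highest weight $j\omega$. Schur orthogonality and Weyl's dimension formula give
$$\mathbb EY^j=\prod_{i=1}^k(1+ja_i)^{-1},\qquad j=1,2,\dots$$

Reweight Haar measure by the density $Y\dim W$. Under the new probability measure, the $j$-th moment of $Y$ is $\prod_i(1+jb_i)^{-1}$. A law on $[0,1]$ is determined by its moments. So $-\log Y$ is now distributed as $\sum_ib_iE_i$, where the $E_i$ are independent standard exponential variables.

Since $Y\le1$, for Haar measure and $\eta\in(0,1]$ we obtain
$$
\begin{aligned}
m\,\mathbb P[Y\ge e^{-\eta^2}]&\ge\mathbb P\Big[\sum_ib_iE_i\le\eta^2\Big]\ge\prod_i\mathbb P\Big[E_i\le\frac{\eta^2}{S\sqrt{b_i}}\Big]\\
&\ge\prod_i\Big(1+\frac{S\sqrt{b_i}}{\eta^2}\Big)^{-1}\ge\Big(1+\frac B{\eta^2}\Big)^{-(d+1)}.
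\end{aligned}\tag{9}
$$
The third inequality uses $1-e^{-t}\ge t/(1+t)$. The last is the arithmetic–geometric mean inequality, after adding $d+1-k$ factors equal to $1$. If $k=0$, then $Y=1$ and (9) is trivial.

Give the lines the metric $\min_\varphi\|u-e^{i\varphi}u'\|$, where $u,u'$ are unit representatives. If $Y\ge e^{-\eta^2}$, then $[gv]$ is within $\eta$ of $[v]$. By (9) and a packing argument, $G_0[v]$ has a $2\eta$-net with at most $m(1+B/\eta^2)^{d+1}$ points.

Multiply unit representatives of this net by $\lceil\pi/\eta\rceil\le5/\eta$ equally spaced phases, and apply $J$ coset representatives of $G_0$ in $G$. The balls of radius $3\eta$ about the resulting points cover $Gv$.

Replacing $v$ by $iv$ if necessary, assume that $\|\operatorname{Re}v\|\ge1/\sqrt2$. Put $\theta=\operatorname{Re}v/\|\operatorname{Re}v\|$. Taking real parts and rescaling gives a cover of $G\theta$ by balls of radius $3\sqrt2\,\eta\le5\eta$. Now set $\eta=\varepsilon/5$.

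*Proof of (ii).* The Cauchy–Schwarz inequality gives $B\le\sum_ib_i$. This sum is at most $k\le d$. It is also at most $\sum_i\log(1+a_i)=\log\dim W\le\log n$.

*Proof of (iii).* By (ii), we may assume that $d$ is large in terms of $\kappa$. The module $W$ is a tensor product of modules for the simple factors of the Lie algebra, with the centre acting by scalars. The sum $S$ splits accordingly. At most $\log_2n\le\kappa\log_2d$ factors act non-trivially.

A simple factor of rank $q$ has at most $2q^2$ positive roots. So the factors with $q\le d^{1/8}$ contribute at most $2\kappa d^{1/4}\log_2d\le C_\kappa\sqrt d$ to $S$.

A non-trivial module has dimension greater than the rank. Hence at most $8\kappa$ factors with $q>d^{1/8}$ act non-trivially. Fix one of them. It is of classical type, and its module has dimension at most $q^{8\kappa}$.

Suppose that a node of its Dynkin diagram carries the label $l\ge1$ in $\omega$. This node lies in connected subdiagrams of every size $h=1,\dots,q$. Each gives a coroot of height $h$ whose pairing with $\omega$ is at least $l$. Thus $q\le k\le d$. By Weyl's formula, the dimension of the module is at least
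$$\prod_{h=1}^q(1+l/h)=\binom{q+l}{l}.$$
Since $q$ is large, this forces $l\le C_\kappa$.

Weyl's formula also shows that the dimension is at least that of the fundamental module of this node. The classical fundamental modules are exterior powers of the defining module (their primitive parts in type C), or spin modules of dimension at least $2^{q-1}$. So only the first $C_\kappa$ nodes, and in type A also the last $C_\kappa$, can have non-zero labels.

In the standard coordinates, the weight of this factor therefore has at most $C_\kappa$ non-zero entries, each at most $C_\kappa$ in absolute value. In type A we first subtract a multiple of $(1,\dots,1)$. A given coordinate occurs in at most four positive coroots of each height, and heights do not exceed $2q$. As $b_i\le a_i$, this factor contributes at most
$$C_\kappa\sum_{h\le2q}h^{-1/2}\le C_\kappa\sqrt d.$$
Hence $S\le C_\kappa\sqrt d$, and $B\le C_\kappa$. $\square$

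**Proof of Theorems 4 and 1.** By Proposition 4(i), Proposition 3 applies with parameter $C((d+1)\log(2+B)+\log J)$. Parts (ii) and (iii) then give Theorem 4.

The bound (6) is below $1/2$ once $\lfloor M/2\rfloor\ge e^{C\sqrt{nL}}$. With $J=1$, this gives the upper bounds of Theorem 1. The lower bound is (1) with $\delta=1/2$. $\square$

## 6. Optimal separation theorem under spherical invariance

For $n\ge2$, let $\mathcal S_n$ be the class of densities proportional to $\rho(\|x\|)$, with $\rho$ log-concave on $[0,\infty)$. This is the class in Theorem 18 of Grechuk et al. (2021). It contains every spherically invariant log-concave distribution. The choice $\rho(r)=e^{-r}$ gives the multivariate exponential distribution.

For $\alpha\in(0,1]$, let $s\in(0,1/2]$ solve $\alpha=s/(1-2s^2)$, and put
$$b(\alpha)=\tfrac12\log(1+\alpha s)+\tfrac14\log(1-s^2).$$
In particular, $b(1)=\log(\sqrt[4]{27}/2)=0.1308\ldots$

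**Theorem 5.** *Let $n\ge2$ and $\alpha\in(0,1]$.*

*(i) For every $M$, the exponential distribution minimizes over $\mathcal S_n$ the probability that $M$ i.i.d. points are $\alpha$-Fisher separable.*

*(ii) If $\delta>0$ and $M\le0.9\sqrt\delta\,e^{b(\alpha)n}$, this probability exceeds $1-\delta$ for every distribution in $\mathcal S_n$.*

*(iii) If $\alpha$ and $\varepsilon>0$ are fixed and $M\ge e^{(b(\alpha)+\varepsilon)n}$, this probability tends to $0$ for the exponential distribution as $n\to\infty$.*

The comparison of radii below is a sign-change argument of the kind used for the star order in reliability theory (Barlow & Proschan, 1975).

**Proposition 5.** *Let $F$ be the distribution function of $\|x\|$ for a distribution in $\mathcal S_n$. Let $F_0$ be that of a Gamma variable $\Gamma$ of shape $n$ and scale $1$. For $T=F^{-1}\circ F_0$, the ratio $T(r)/r$ is non-increasing.*

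**Proof.** Fix $c>0$. The ratio of the densities of $\|x\|$ and $c\Gamma$ is proportional to $\rho(r)e^{r/c}$. It is log-concave, so the set where it is at least $1$ is an interval.

The function $F(r)-F_0(r/c)$ is non-decreasing on this interval and strictly decreasing on either side of it. It vanishes at $0$ and at $\infty$. So the set where it is negative is an initial interval of $(0,\infty)$, possibly empty.

Finally, $T(r)>cr$ is equivalent to $F(cr)<F_0(r)$. Thus $\{r:T(r)/r>c\}$ is an initial interval for every $c$. $\square$

**Proof of Theorem 5.** (i) Take independent Gamma variables $\Gamma_i$ of shape $n$ and independent uniform directions $\theta_i$. The points $\Gamma_i\theta_i$ form an exponential sample. The points $T(\Gamma_i)\theta_i$ form a sample from the given distribution.

Two points are $\alpha$-inseparable in at least one order exactly when $(\theta_i,\theta_j)$ is at least $\alpha$ times the ratio of the smaller norm to the larger. If $\Gamma_i\le\Gamma_j$, Proposition 5 gives
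$$\Gamma_i/\Gamma_j\le T(\Gamma_i)/T(\Gamma_j)\le1.$$
So the second sample is separable whenever the exponential sample is.

(ii) For independent exponential points $x,y$, rotation invariance shows that the probability of inseparability is $\mathbb P[y_1\ge\alpha\|x\|]$. The standard Laplace transforms are
$$\mathbb Ee^{sy_1}=(1-s^2)^{-(n+1)/2},\qquad\mathbb Ee^{-\alpha s\|x\|}=(1+\alpha s)^{-n}.$$
Chernoff's inequality bounds this probability by $(2/\sqrt3)e^{-2b(\alpha)n}$. Sum over pairs and apply (i).

(iii) Put $u=s^2/(1-s^2)\le1/3$, so that $s(1+u)=\alpha(1-u)$. Call a point short if its norm is at most $(1-u)n$, and long if its norm is at least $(1+u)n$. A short point and a long point are inseparable whenever the cosine of their angle is at least $s$.

By Cramér's theorem and the spherical cap formula, the events "short", "long" and "cosine at least $s$" have probabilities $e^{-(I+o(1))n}$, with respective rates
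$$I_-=-u-\log(1-u),\qquad I_+=u-\log(1+u),\qquad I_0=\tfrac12\log(1+u).$$
We have $b(\alpha)=-\frac12\log(1-u)-\frac14\log(1+u)$. It follows that
$$I_-+I_++I_0=2b(\alpha),\qquad I_+\le I_-\le\frac{u^2}{2(1-u)}\le\frac u4\le b(\alpha).$$
So the mean numbers of short and long points tend to infinity. With probability tending to $1$, both numbers are at least half their means.

Condition on such values of the norms. The angle events for the short–long pairs are pairwise independent, even when two pairs share a point, because the directions are uniform. The mean number of these events that occur is at least $e^{(2\varepsilon+o(1))n}$, and the variance is at most the mean. By Chebyshev's inequality, one of them occurs with probability tending to $1$. $\square$

## 7. Summary: a guide to the bounds

For any closed symmetry group, Theorem 3 bounds every marginal of an invariant isotropic log-concave distribution by a Gamma tail. Theorem 2 converts this into an explicit sample size. Both need only a lower bound on the dimensions of the orbits.

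Theorem 4 limits any improvement. For connected groups, the exponent $\sqrt{n(d+1)}$ can be raised by at most a factor $O(\sqrt{\log\log n})$. It can be raised by at most a constant factor when $d$ is bounded or is at least a fixed positive power of $n$.

Under spherical invariance, Theorem 5 identifies the worst distribution and the exact exponent.

## 8. Conclusion: which symmetries help?

For whitened log-concave data, the guarantee given by a connected symmetry group is governed by its smallest orbit. Invariance under rotations of three-dimensional space leaves the worst case at $\exp(\Theta(\sqrt n))$, however many attributes are recorded. Invariance under rotations of the rows and columns of a square matrix raises it to $\exp(\Theta(n^{3/4}))$. An exponential guarantee requires every orbit on the unit sphere to have dimension proportional to $n$.

Two questions remain open. We do not know whether the logarithmic factor in Theorem 1 is needed when $d\to\infty$ and $d=n^{o(1)}$. We also have not determined the capacity for groups with very many components, in particular for general finite groups, where the term $\log J$ in Theorem 4 can be wasteful.

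## References

Barlow, R. E., & Proschan, F. (1975). *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.

Barthe, F., & Cordero-Erausquin, D. (2013). Invariances in variance estimates. *Proc. London Math. Soc.*, 106, 33–64.

Barvinok, A. (2002). Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Found. Comput. Math.*, 2, 393–412.

Brazitikos, S., & Milman, E. (2026). Thin-shell implies small-ball deviation via Gaussian tilts. arXiv:2608.20816.

Bubeck, S., & Eldan, R. (2019). The entropic barrier: exponential families, log-concave geometry, and self-concordance. *Math. Oper. Res.*, 44, 264–276.

Chen, Y., & Klartag, B. (2026). Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

Eldan, R., & Klartag, B. (2011). Approximately Gaussian marginals and the hyperplane conjecture. *Contemp. Math.*, 545, 55–68.

Fulton, W., & Harris, J. (1991). *Representation Theory: A First Course*. Springer.

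Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sbornik*, 64, 85–96.

Gorban, A. N., Golubkov, A., Grechuk, B., Mirkes, E. M., & Tyukin, I. Y. (2018). Correction of AI systems by linear discriminants: probabilistic foundations. *Information Sciences*, 466, 303–322.

Gorban, A. N., & Tyukin, I. Y. (2017). Stochastic separation theorems. *Neural Networks*, 94, 255–259.

Grechuk, B., Gorban, A. N., Mirkes, E., & Tyukin, I. Y. (2026). One-shot separation theorems. arXiv:2612.31976.

Grechuk, B., Gorban, A. N., & Tyukin, I. Y. (2021). General stochastic separation theorems with optimal bounds. *Neural Networks*, 138, 33–56. arXiv:2010.05241.

Klartag, B., & Lehec, J. (2024). Affirmative resolution of Bourgain's slicing problem using Guan's bound. arXiv:2412.15044.

Klartag, B., & Lehec, J. (2025). Thin-shell bounds via parallel coupling. arXiv:2507.15495.

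Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62, 626–633.
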